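# A Short Proof of the Error Bounds for Multiclass Sparse Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levy and Abramovich (2023) bounded the misclassification excess risk, the prediction error and the estimation error of multinomial logistic regression with group Slope, sparse group Slope and nuclear penalties. We give one short proof of these upper bounds, for the same estimators and under the same assumptions. It combines a deterministic convexity argument with a single estimate for a linear form in the noise. No Rademacher complexity of a penalty ball is computed and no sparsity equation is solved. The conditions on the within-row weights of sparse group Slope turn out to be unnecessary. We also specify what the constants depend on, and show by examples that the support of the features and the number of classes must enter them.

## 1 Introduction

When the number of features is comparable to the sample size, accurate classification requires some structural assumption. For multiclass linear classifiers the unknown parameter is a matrix. It may have few non-zero rows, few non-zero entries within these rows, or a low rank. Each structure has a convex penalty adapted to it, and hence a computable penalized likelihood classifier.

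Abramovich et al. (2021) analyzed the first structure with the group Slope penalty. Levy and Abramovich (2023), hereafter LA, treated all three. Their central result concerns sparse group Slope. Their proof extends the theory of Alquier et al. (2019) for Lipschitz losses to vector responses. It then solves a sparsity equation by constructing subgradients, and bounds the Rademacher complexity of the penalty ball by Gaussian comparison, truncation of order statistics and Gaussian concentration. Chinot et al. (2020) replaced the peeling step of the general theory by a convexity argument, but kept the sparsity equation and the complexity fixed point.

In this paper we avoid that theory. The starting point is that a multinomial residual vector has bounded Euclidean length, whatever the number of classes. The group part of the penalty therefore controls the score on its own, and the within-row part needs no probabilistic analysis. The same estimate, applied to random signs, controls the design. The rest is deterministic. Apart from elementary inequalities, the only result we quote is Talagrand's convex distance inequality.

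Several ingredients are known. Separating the score from the curvature is the scheme of Negahban et al. (2012). Moving the estimator towards the true parameter by convexity goes back at least to van de Geer (2008). The closest precedents for our noise estimate are Bellec and Tsybakov (2017) and Bellec et al. (2018), who studied least squares by enlarging an event of probability one half. The latter paper is also the source of our handling of order statistics and of the vector form of Lemma 1. Symmetrization with a negative quadratic term follows Liang et al. (2015), and the contraction step is that of Ledoux and Talagrand (1991, Theorem 4.12).

Section 2 sets up the model and Section 3 states the bounds. Section 4 gives two examples concerning the constants, and Section 5 concludes. The proofs are in the Appendix.

## 2 Sparse multinomial logistic regression

Let $X\in\mathbb R^d$ have bounded support $\mathcal X$ and second moment matrix $V=E XX^T$. Let $Y\in\{1,\dots,L\}$ satisfy
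$$
P(Y=l\mid X=x)=p_l(x)=\frac{\exp(\beta_l^Tx)}{\sum_k\exp(\beta_k^Tx)},\qquad |\beta_l|_2\le R. \tag{1}
$$
The matrix $B=(\beta_1,\dots,\beta_L)$ belongs to $\mathcal M=\{A\in\mathbb R^{d\times L}:A\mathbf 1=0\}$. We observe $n$ independent copies $(X_i,Y_i)$. Write $\mathbb X$ for the $n\times d$ design matrix and $\xi_i\in\{0,1\}^L$ for the indicator vector of $Y_i$.

For a matrix $A$ with $d$ rows, possibly a single column, let $|A|_{(1)}\ge\dots\ge|A|_{(d)}$ be the Euclidean norms of its rows, and put
$$
\|A\|_V=\|V^{1/2}A\|_F,\qquad \|A\|_n=n^{-1/2}\|\mathbb XA\|_F,\qquad \|A\|_{\mathcal X}=\sup_{x\in\mathcal X}|A^Tx|_\infty .
$$
Let $K=\sup_{\mathcal X}|x|_2$ and $K_\infty=\sup_{\mathcal X}|x|_\infty$. Fix $H\ge1$ with $\|B\|_{\mathcal X}\le H$. The choice $H=\max(1,RK)$ is always valid.

With $\psi(\theta)=\ln\sum_le^{\theta_l}$, the normalized negative log-likelihood is
$$
\mathcal L(A)=\frac1n\sum_{i=1}^n\{\psi(A^TX_i)-X_i^TA\xi_i\}.
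$$
Given a penalty norm $\|\cdot\|$, let
$$
\widehat B\in\arg\min_{A\in\Theta}\{\mathcal L(A)+\|A\|\}. \tag{2}
$$
Unless stated otherwise $\Theta=\mathcal M$, as in LA. The plug-in classifier is $\widehat\eta(x)=\arg\max_l\widehat\beta_l^Tx$, and the Bayes classifier is $\eta^*(x)=\arg\max_l\beta_l^Tx$. The misclassification excess risk is $\mathcal E=P(Y\ne\widehat\eta(X))-P(Y\ne\eta^*(X))$, where the probability includes the sample.

## 3 Main results

We use the low-noise condition of LA. It is void for $\alpha=0$.

**Assumption 1.** For some $c_0,h^*>0$ and $\alpha\ge0$, the two largest class probabilities satisfy $P(p_{(1)}(X)-p_{(2)}(X)\le h)\le c_0h^\alpha$ for $0<h\le h^*$.

Constants in bounds on $\mathcal E$ may depend on $c_0,h^*,\alpha$ without further mention. All bounds are uniform over the matrices $B$ satisfying the hypotheses.

### 3.1 Global and double row-wise sparsity

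Suppose that $B$ has at most $d_0$ non-zero rows, with at most $m_1,\dots,m_{d_0}$ non-zero entries respectively. For $\lambda_1\ge\dots\ge\lambda_d>0$ and $\kappa_1\ge\dots\ge\kappa_L\ge0$, the sparse group Slope norm is
$$
\|A\|=\sum_{j=1}^d\lambda_j|A|_{(j)}+\sum_{j=1}^d\sum_{l=1}^L\kappa_l|A|_{j(l)}, \tag{3}
$$
where $|A|_{j(l)}$ is the $l$-th largest absolute entry in row $j$. Group Slope is the case $\kappa=0$.

**Assumption 2.** $EX_j^2=1$ for every feature $j$, and
$$
\nu=\inf_{A\in\mathcal M\setminus\{0\}}\frac{\|A\|_V^2}{\sum_{j\le d_0}|A|_{(j)}^2}>0 .
$$

Matrices with one non-zero row show that $\nu\le1$. Put
$$
S=\sum_{j=1}^{d_0}\frac{\lambda_j}{\sqrt j}+\Bigg(\sum_{j=1}^{d_0}\Big(\sum_{l=1}^{m_j}\frac{\kappa_l}{\sqrt l}\Big)^2\Bigg)^{1/2},\qquad s=\frac S{\sqrt\nu}. \tag{4}
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and use the penalty (3) with*
$$
\lambda_j\ge24\sqrt{\ln(de/j)/n},\qquad j=1,\dots,d. \tag{5}
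$$

*(a) For every $n$,*
$$
\mathcal E\le\Big(\frac{CS}{\nu}\Big)^{\frac{2(\alpha+1)}{\alpha+2}},\qquad
E\|\widehat B-B\|_V^2\le \frac{C_1S^2}\nu,\qquad
E\|\widehat B-B\|\le \frac{C_2S^2}\nu . \tag{6}
$$
*Also $\mathcal E\le(C_3S^2/\nu)^{(\alpha+1)/(\alpha+2)}$. Here $C$ depends only on $R,K$, and $C_1,C_2,C_3$ depend only on $R,K,L$.*

*(b) Suppose that either*

- *(i) $Ls^2\le n^{-1/2-\rho}$ for some $\rho>0$; or*
- *(ii) the minimum in (2) is taken over a closed convex set with $B\in\Theta\subseteq\{A\in\mathcal M:\|A\|_{\mathcal X}\le H\}$.*

*Then*
$$
\mathcal E\le(Cs^2)^{\frac{\alpha+1}{\alpha+2}},\qquad
E\|\widehat B-B\|_V^2\le CL^2s^2,\qquad
E\|\widehat B-B\|\le CLs^2, \tag{7}
$$
*where $C$ depends only on $H$, $K_\infty$ and, in case (i), $\rho$.*

The bounds (6) are those of the sparse group Slope theorem in Section 3.2 of LA. Dropping the non-negative sum over $l$ from their condition on the weights leaves (5) with a constant above $2000$, so all their weights are covered. Taking $\kappa=0$ gives the group Slope theorem in their Section 3.1, where the unspecified constant $C_0$ can be any positive number up to $1/24$.

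LA do not specify the constants in their bounds. Their proof uses a curvature estimate whose constant involves $R$, the support and $L$. Section 4 shows that the dependence of $C,C_1,C_2$ on $K$, and of $C_1,C_2$ on $L$, cannot be removed.

The scaling of the features forces $K^2\ge d$, which is why we add part (b), whose constant is free of both $d$ and $L$. Case (i) concerns the unrestricted estimator and allows $\ln d$ to grow as a power of $n$. Case (ii) includes minimization over the parameter set of (1).

**Corollary 1.** *Let $c_1\ge24$ and $c_2\ge0$. If $\lambda_j=c_1\sqrt{\ln(de/j)/n}$ and $\kappa_l=c_2\sqrt{\ln(Le/l)/n}$, then Theorem 1 applies with*
$$
S^2\le \frac{C}{n}\Big(d_0\ln\frac{de}{d_0}+\sum_{j=1}^{d_0}m_j\ln\frac{Le}{m_j}\Big).
$$
*If $\lambda_j=c_1\sqrt{(L+\ln(d/j))/n}$ and $\kappa=0$, it applies with $S^2\le Cd_0(L-1+\ln(de/d_0))/n$. Here $C$ depends only on $c_1,c_2$.*

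Indeed, $z+\ln(k/j)\le2z\sqrt{k/j}$ for $z\ge1$ and $j\le k$. Hence $\sum_{j\le k}\sqrt{(z+\ln(k/j))/j}\le4\sqrt{2zk}$, which bounds each sum in (4).

### 3.2 Low-rank sparsity

Let $\tau_1\ge\tau_d>0$ be the extreme eigenvalues of $V$. For any $c>0$, take the nuclear penalty
$$
\|A\|=\lambda\|A\|_*,\qquad \lambda=c\sqrt{\tau_1}\,\frac{\sqrt{L-1}+\sqrt d}{\sqrt n}.
$$
Minimizing over all matrices gives the same estimator as (2). This is because centering the rows of $A\notin\mathcal M$ preserves $\mathcal L$, increases no singular value and decreases at least one.

**Theorem 2.** *Let $r_0\ge1$, let $\operatorname{rank}B\le r_0$, let Assumption 1 hold, and put*
$$
s^2=\frac{2r_0\lambda^2}{\tau_d}\le4c^2\,\frac{\tau_1}{\tau_d}\,\frac{r_0(L-1+d)}n .
$$
*Then (7) holds with $C$ depending only on $c$, $RK$, $K^2/\tau_1$ and $L$. In the bound on $\mathcal E$, one may instead take $C$ depending only on $c$, $RK$ and $K^2/\tau_d$. For the restricted estimator of Theorem 1(b)(ii), $C$ depends only on $c$ and $H$.*

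These are the upper bounds in Section 3.3 of LA, with one correction. They display the last bound for $\|\widehat B-B\|_*$ without the factor $\lambda$. Their proof concerns $\lambda\|\widehat B-B\|_*$, and the factor is needed, since a fixed regular parametric model does not allow an unsquared error of order $1/n$.

## 4 Examples

The following examples are not used in the proofs. In both, $d_0=1$, $\lambda_1$ is fixed and $n\to\infty$. The other weights are those recommended by LA, so they tend to zero and the conditions of LA hold for large $n$.

**The number of classes.** Let $d=1$, $X\equiv1$, $B=(1,-1,0,\dots,0)$ and $\lambda_1=2/L$. The gradient of $\mathcal L$ at zero tends to $L^{-1}\mathbf 1-p$. With $Z=e+e^{-1}+L-2$,
$$
|p-L^{-1}\mathbf 1|_2\le|p-Z^{-1}\mathbf 1|_2<2/L .
$$
Thus $\widehat B=0$ with probability tending to one. Since $S^2/\nu\to4/L^2$, the bounds (6) require $C_1\ge L^2/2$ and $C_2\ge L/\sqrt2$. These are the powers of $L$ in (7).

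**The support.** Let $L=2$, let $d$ be large and even, and write matrices in $\mathcal M$ as $(b/2,-b/2)$. Let $\mathbf 1^TX$ equal $0$, $8$ or $d$ with probabilities $1-d^{-1}-d^{-2}$, $d^{-1}$ and $d^{-2}$. Given this sum, let $X$ be uniform on the corresponding sign vectors. The eigenvalue of $V$ along $\mathbf 1$ is at least $1/d$ and the others are at least $1$. Hence $(V^{-1})_{jj}\le2$ and $\nu\ge1/2$.

Take the true vector $re_1$ with $0<r\le1$, and $\lambda_1=20\sqrt2/d$. By convexity, the estimator converges to the unique minimizer $b^\circ$ of the excess logistic risk plus $20|b|_\infty/d$. The logistic loss is 1-Lipschitz, so this criterion is at most $15r/d$ at $b=re_1-r\mathbf 1/2$. Therefore $|b^\circ|_\infty\le3r/4$.

The limiting prediction and estimation errors are then at least $r^2/64$ and $5r/d$, whereas $S^2/\nu=O(d^{-2})$. For $r=d^{-1/2}$, the constants $C_1$ and $C_2$ must grow with $K=\sqrt d$, although $RK$, $H$ and $K_\infty$ are at most $1$.

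For $r=1$, symmetry gives $x^Tb^\circ=ux_1+v\mathbf 1^Tx$ with $u+v\le3/4$. The bound $15/d$ on the excess logistic risk forces $u\to1$ as $d\to\infty$. Thus $u+8v<0$ for large $d$, and all points with $x_1=1$ and $\mathbf 1^Tx=8$ are misclassified. So $\mathcal E$ is at least of order $1/d$, while Assumption 1 holds for every $\alpha$. The constant $C$ in (6) must grow with $K$ as well.

## 5 Concluding remarks

The stochastic part of the proof of Theorem 1 uses only that the penalty dominates a group Slope norm with weights (5). Another penalty with this property needs only new deterministic estimates, chiefly inequality (8) below.

We have not revisited the minimax lower bounds of LA. They take a supremum over all feature distributions, whereas a fixed $H$ keeps every class probability of order $1/L$. We therefore make no claim about minimaxity as $L$ grows.

## Appendix A. Proofs of the upper bounds

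Write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $[Z]_q=(E|Z|^q)^{1/q}$. Let $\varepsilon$ be the $n\times L$ matrix with rows $\xi_i-p(X_i)$, so that $\nabla\mathcal L(B)=-\mathbb X^T\varepsilon/n$. Constants may change from line to line.

### A.1 Bounds for a general penalized estimator

Let $\Theta\subseteq\mathcal M$ contain $B$. Suppose that a number $s$ and random variables $W,T\ge0$ satisfy, for all $A\in\mathcal M$,
$$
\|B\|+\|A\|-\|B+A\|\le2s\|A\|_V, \tag{8}
$$
$$
n^{-1}\langle\varepsilon,\mathbb XA\rangle\le\tfrac12\|A\|+W\|A\|_n, \tag{9}
$$
$$
\|A\|_V^2\le3\|A\|_n^2+L(4\|A\|+T)\quad\text{if }\|A\|_{\mathcal X}\le1. \tag{10}
$$
The loss is uniformly curved only where the linear predictors are bounded, so we shrink the error $\Delta=\widehat B-B$ into such a region. Put
$$
\gamma=\max\Big(1,\frac{\|\Delta\|_{\mathcal X}}{2H}\Big),\qquad D=\frac\Delta\gamma,
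$$
$$
\delta=\frac{e^{-6H}}L,\qquad U=\frac{W^2}\delta+T,\qquad Q=\frac{576s^2}\delta+24U .
$$

**Theorem 3.** *Under (8)–(10),*
$$
\delta\|D\|_V^2+6\|D\|\le Q. \tag{11}
$$
*If moreover $\Theta=\mathcal M$ and $\|A\|\ge\mu\|A\|_{\mathcal X}$ on $\mathcal M$ for some $\mu>0$, then*
$$
\gamma\le1+\frac{8\|B\|}\mu+\frac{2U\ln L}{\mu^2}, \tag{12}
$$
$$
\gamma\le1+\frac{\|B\|+\ln L}\mu\Big(\frac Q\mu\Big)^k\quad\text{for every }k>0. \tag{13}
$$

*Proof.* On the segment from $B$ to $B+D$ the linear predictors are bounded by $3H$, so the corresponding class probabilities $\pi_l$ are at least $\delta$. For $u\perp\mathbf 1$ and $\bar u=\sum_l\pi_lu_l$,
$$
u^T\nabla^2\psi\,u=\sum_l\pi_l(u_l-\bar u)^2\ge\delta|u|_2^2 .
$$
Taylor's formula and (9) give
$$
\mathcal L(B+D)-\mathcal L(B)\ge\frac\delta2\|D\|_n^2-\frac12\|D\|-W\|D\|_n\ge\frac\delta4\|D\|_n^2-\frac12\|D\|-\frac{W^2}\delta .
$$
By (10) for $D/(2H)$, we have $\|D\|_V^2\le3\|D\|_n^2+8HL\|D\|+4H^2LT$. Multiply this by $\delta/12$ and use $\frac23He^{-6H}\le\frac14$ and $\frac13H^2e^{-6H}\le1$ to obtain
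$$
\mathcal L(B+D)-\mathcal L(B)\ge\frac\delta{12}\|D\|_V^2-\frac34\|D\|-U .
$$
In the other direction, convexity of $\mathcal L$ and the definition of $\widehat B$, followed by (8) and the triangle inequality, give
$$
\mathcal L(B+D)-\mathcal L(B)\le\frac{\|B\|-\|B+\Delta\|}\gamma\le2\min\Big(s\|D\|_V,\frac{\|B\|}\gamma\Big)-\|D\| .
$$
Therefore
$$
\frac\delta{12}\|D\|_V^2+\frac14\|D\|\le2\min\Big(s\|D\|_V,\frac{\|B\|}\gamma\Big)+U. \tag{14}
$$
Since $2s\|D\|_V\le\delta\|D\|_V^2/24+24s^2/\delta$, this proves (11).

For the other claims we may assume $\gamma>1$. Then $\|D\|_{\mathcal X}=2H$, so $\|D\|\ge2\mu$. Since $\mathcal L\ge0$ and $\mathcal L(0)=\ln L$, we have $\|\widehat B\|\le\ln L$, and hence
$$
\gamma=\frac{\|\Delta\|}{\|D\|}\le\frac{\|B\|+\ln L}{2\mu}.
$$
This implies (13), because $Q\ge\mu$ by (11). It also implies (12) if $U>\mu/4$. If $U\le\mu/4$, then (14) gives $\mu/4\le2\|B\|/\gamma$, and (12) follows again. ∎

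We now take expectations. Suppose that $[W^2]_q+[T]_q\le C_qs^2$ for all $q\ge1$. Then $[Q]_q\le C_q'Ls^2$, where $C_q'$ depends only on $C_q$ and $H$. By (11) and the Cauchy–Schwarz inequality,
$$
E\|D\|_V^2\le CL^2s^2,\qquad E\|\Delta\|_V^2\le C[\gamma]_4^2L^2s^2,\qquad E\|\Delta\|\le C[\gamma]_4Ls^2. \tag{15}
$$

For the excess risk, let $g=p_{\eta^*(X)}(X)-p_{\widehat\eta(X)}(X)$, so that $\mathcal E=Eg$. After enlarging $c_0$, Assumption 1 holds for all $h>0$. Since $g$ is either zero or at least $p_{(1)}(X)-p_{(2)}(X)$,
$$
\mathcal E\le c_0h^{\alpha+1}+Eg^2/h .
$$
Taking $h=(Eg^2)^{1/(\alpha+2)}$ gives $\mathcal E\le(c_0+1)(Eg^2)^{(\alpha+1)/(\alpha+2)}$.

Next, $g=p_{\eta^*}(1-e^{-z})$ with $z=(\beta_{\eta^*}-\beta_{\widehat\eta})^TX$. The definitions of the two classifiers give $0\le z\le2|\Delta^TX|_\infty$. Hence
$$
g\le e^{2H}L^{-1}\min(1,2|\Delta^TX|_2).
$$
Let $G$ satisfy $\|A\|_{\mathcal X}\le G\|A\|_V$ on $\mathcal M$. If $\gamma=1$ then $\Delta=D$, and if $\gamma>1$ then $1\le G\|D\|_V$. So $Eg^2$ is bounded both by $CL^{-2}E\|\Delta\|_V^2$ and by $CL^{-2}(1+G^2)E\|D\|_V^2$. With (15),
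$$
\mathcal E\le\Big(Cs^2\min\{[\gamma]_4^2,\,1+G^2\}\Big)^{\frac{\alpha+1}{\alpha+2}}. \tag{16}
$$

Three lemmas, proved in Appendix B, supply (8)–(10).

**Lemma 1.** *Inequality (8) holds in the settings of Theorems 1 and 2, with the respective values of $s$.*

Call a random matrix with $n$ rows a *noise matrix* if, given $\mathbb X$, its rows are independent and centered, have expected squared length at most $1$, and each takes values in a finite set of diameter at most $2$. Both $\varepsilon$ and a column of independent random signs are noise matrices.

We use two choices of a seminorm $N$ and a number $w$:

- $N(A)=\sum_j\lambda_j|A|_{(j)}$ and $w=K_\infty^2\ln(de)/n$, in the setting of Theorem 1;
- $N=0$ and $w=d/n$, in the setting of Theorem 2.

**Lemma 2.** *For every $n\times k$ noise matrix $Z$ there is a random variable $W\ge0$ such that*
$$
n^{-1}\langle Z,\mathbb XA\rangle\le\tfrac12N(A)+W\|A\|_n\quad\text{for all }A\in\mathbb R^{d\times k},
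$$
*and $[W^2]_q\le C_qw$ for $q\ge1$, where $C_q$ depends only on $q$.*

**Lemma 3.** *The random variable*
$$
T=\sup\{\|b\|_V^2-3\|b\|_n^2-4N(b):\ b\in\mathbb R^d,\ \|b\|_{\mathcal X}\le1\}
$$
*satisfies $[T]_q\le8C_qw$ for $q\ge1$.*

In both settings $N(b)\le N(A)\le\|A\|$ for every column $b$ of $A$. Thus Lemma 2 gives (9), and Lemma 3, summed over the columns, gives (10).

### A.2 Proof of Theorem 1

By (5), $w\le K_\infty^2\lambda_1^2\le K_\infty^2s^2$. So (15) and (16) hold with constants depending only on $H$ and $K_\infty$. It remains to bound $[\gamma]_4$ and $G$.

(a) Take $H=\max(1,RK)$, and note that $K_\infty\le K$ and $d=E|X|_2^2\le K^2$. With $\omega=\lambda_1+\kappa_1$,
$$
\|A\|_{\mathcal X}\le K^2\max_{j,l}|A_{jl}|,\qquad \omega\max_{j,l}|A_{jl}|\le\|A\|\le\omega\sum_{j,l}|A_{jl}| .
$$
We may therefore take $\mu=\omega/K^2$ and, by Assumption 2, $G=K^2/\sqrt\nu$. With this $G$, (16) is the first bound in (6).

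Further, $\|B\|/\mu\le LRK^3$ and $[U]_4\le CL\lambda_1^2\le CLK^4\mu^2$. By (12), $[\gamma]_4$ is bounded in terms of $R,K,L$. The remaining claims follow from (15) and (16).

(b) In case (ii), $\gamma=1$ and we are done. In case (i), take $\mu=1/(K_\infty\sqrt n)$, which is allowed because $\|A\|_{\mathcal X}\le K_\infty\|A\|/\lambda_d$. Since $1/n\le s^2\le1/L$, we have $L\le n$. Also, (8) with $A=-B$ gives $\|B\|\le s\|B\|_V\le sH\sqrt L\le H$. Hence
$$
(\|B\|+\ln L)/\mu\le Cn,\qquad [Q/\mu]_q\le C_qn^{-\rho}.
$$
Now (13) with $k=1/\rho$ gives $[\gamma]_4\le C$. ∎

### A.3 Proof of Theorem 2

Here $w=d/n\le s^2/(2c^2)$, so (15) and (16) hold with constants depending only on $c$ and $H$. For the restricted estimator $\gamma=1$.

For $\Theta=\mathcal M$, take $H=\max(1,RK)$. Since $\|A\|_{\mathcal X}\le K\|A\|_F$, we may take $\mu=\lambda/K$ and $G=K/\sqrt{\tau_d}$. Then $\|B\|/\mu=K\|B\|_*\le LRK$ and $[U]_4/\mu^2\le CLK^2/(c^2\tau_1)$. Apply (12), (15) and (16). ∎

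## Appendix B. Proofs of lemmas

### B.1 Proof of Lemma 1

Consider a sorted norm $|a|_v=\sum_jv_j|a|_{(j)}$ with non-increasing weights $v_j\ge0$, where the entries $a_j$ are scalars or vectors. Let $b$ vanish outside a set $J$ of size $k$. List $J$ in decreasing order of $|b_j|$, followed by its complement in decreasing order of $|a_j|$. Assigning the weights in this order gives a lower bound on $|b+a|_v$, so
$$
|b+a|_v\ge|b|_v-\sum_{j\le k}v_j|a|_{(j)}+\sum_{j>k}v_j|a|_{(j)} .
$$
Since $j|a|_{(j)}^2\le\sum_{i\le k}|a|_{(i)}^2$ for $j\le k$, it follows that
$$
|b|_v+|a|_v-|b+a|_v\le2\Big(\sum_{j\le k}\frac{v_j}{\sqrt j}\Big)\Big(\sum_{i\le k}|a|_{(i)}^2\Big)^{1/2}.
$$
Apply this to the list of rows with weights $\lambda$, and within each non-zero row of $B$ with weights $\kappa$. Zero rows of $B$ contribute nothing to the second part. By the Cauchy–Schwarz inequality and Assumption 2, the left side of (8) is at most
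$$
2S\Big(\sum_{j\le d_0}|A|_{(j)}^2\Big)^{1/2}\le2s\|A\|_V .
$$

For the nuclear norm we use the splitting of Recht et al. (2010). Let $P_1,P_2$ project onto the column and row spaces of $B$, and put $A''=(I-P_1)A(I-P_2)$ and $A'=A-A''$. Then $\|B+A''\|_*=\|B\|_*+\|A''\|_*$, $\operatorname{rank}A'\le2r_0$ and $\|A'\|_F\le\|A\|_F$. So the left side of (8) is at most
$$
2\lambda\|A'\|_*\le2\lambda\sqrt{2r_0}\,\|A\|_F\le2s\|A\|_V .\qquad∎
$$

### B.2 Proof of Lemma 2

We use the convex distance inequality of Talagrand (1995, Theorem 4.1.1) in the following form; see also Maurey (1991). If $Z$ has independent rows, each with values in a set of diameter at most $2$, and $\mathcal C$ is closed and convex, then
$$
E\exp\{\operatorname{dist}^2(Z,\mathcal C)/16\}\le1/P(Z\in\mathcal C), \tag{17}
$$
where the distance is in the Frobenius norm.

Condition on $\mathbb X$, and let $\Pi$ be an orthogonal projection in $\mathbb R^n$ of rank at most $r$, where $r\ge1$. Then $E\|\Pi Z\|_F^2\le r$, so the convex set $\mathcal C_\Pi=\{F:\|\Pi F\|_F^2\le2r\}$ has probability at least $1/2$. Since $\|\Pi Z\|_F^2\le4r+2\operatorname{dist}^2(Z,\mathcal C_\Pi)$, (17) gives
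$$
E\exp\{\|\Pi Z\|_F^2/32\}\le2e^{r/8}. \tag{18}
$$

*The case $N=0$.* Let $\Pi$ project onto the column space of $\mathbb X$ and put $W=\|\Pi Z\|_F/\sqrt n$. The required inequality is Cauchy–Schwarz. By (18), $P(nW^2>4d+t)\le2e^{-t/32}$, which gives the moment bound.

*The group Slope case.* Put
$$
\mathcal C=\{F:\ n^{-1}\langle F,\mathbb XA\rangle\le\tfrac12N(A)\text{ for all }A\},\qquad W=\operatorname{dist}(Z,\mathcal C)/\sqrt n .
$$
The set $\mathcal C$ is closed and convex. The required inequality follows by writing $Z$ as its nearest point in $\mathcal C$ plus a remainder. Also $W\le2$, since $0\in\mathcal C$.

Let $\Omega$ be the event that every column of $\mathbb X$ has squared length at most $2n$. Chernoff's bound gives $P(\Omega^c)\le d\exp(-n/(3K_\infty^2))$.

Fix a design in $\Omega$. Let $\Pi_j$ project onto its $j$-th column, and put $\zeta_j=\|\Pi_jZ\|_F$. By (18) and Markov's inequality, $\sum_j\exp(\zeta_j^2/32)\le2ed$ with probability at least $1/2$. On this event the decreasing rearrangement satisfies
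$$
\zeta_{(j)}^2\le32\ln(2ed/j)\le64\ln(ed/j)\quad\text{for all }j .
$$
Row $j$ of $\mathbb X^TZ/n$ has length at most $\sqrt{2/n}\,\zeta_j$. So (5) gives $|\mathbb X^TZ/n|_{(j)}\le\lambda_j/2$ for all $j$, and $Z\in\mathcal C$ by the rearrangement inequality.

Thus $P(Z\in\mathcal C\mid\mathbb X)\ge1/2$ on $\Omega$. Using (17), $W\le2$ and $K_\infty\ge1$, we get
$$
P(nW^2>t)\le2e^{-t/16}+d\,e^{-n/(3K_\infty^2)}\,I\{t<4n\}\le3d\,e^{-t/(16K_\infty^2)} .
$$
Integration gives $[W^2]_q\le C_qK_\infty^2\ln(de)/n$. ∎

### B.3 Proof of Lemma 3

All suprema below are over $\|b\|_{\mathcal X}\le1$. They are non-negative because $b=0$ is allowed. Put $f_i=b^TX_i$, define $f_i'$ in the same way from an independent sample, and let $\sigma_i$ be independent random signs.

By Jensen's inequality, replacing $\|b\|_V^2$ by $n^{-1}\sum_if_i'^2$ cannot decrease $[T]_q$. Write
$$
f_i'^2-3f_i^2=2(f_i'^2-f_i^2)-(f_i'^2+f_i^2).
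$$
Exchanging $X_i$ and $X_i'$ at random multiplies the first term by $\sigma_i$ and leaves the second unchanged. Separating the two samples by the triangle inequality gives
$$
[T]_q\le2\Big[\sup_b\Big\{\frac1n\sum_i(2\sigma_if_i^2-f_i^2)-2N(b)\Big\}\Big]_q .
$$

We now replace $2\sigma_if_i^2$ by $4\sigma_if_i$, one index at a time. Given everything except $\sigma_i$, the supremum has the form $\sup_b\{a(b)+\sigma_iu(b)\}$ with $u=2f_i^2/n$. Let $v=4f_i/n$. Since $|f_i|\le1$, we have $|u|\le|v|$ and $|u(b)-u(b')|\le|v(b)-v(b')|$.

The two numbers $\sup(a\pm u)$ have maximum $\sup(a+|u|)$ and sum
$$
\sup_{b,b'}\{a(b)+a(b')+|u(b)-u(b')|\}.
$$
Neither the maximum nor the sum decreases when $u$ is replaced by $v$. Since $t^q$ is convex and increasing on $[0,\infty)$, the sum of the $q$-th powers does not decrease either.

After these replacements, Lemma 2 for the noise matrix $\sigma$ yields
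$$
[T]_q\le2\Big[\sup_b\Big\{\frac4n\langle\sigma,\mathbb Xb\rangle-\|b\|_n^2-2N(b)\Big\}\Big]_q
\le2\Big[\sup_{t\ge0}(4Wt-t^2)\Big]_q=8[W^2]_q\le8C_qw .\qquad∎
$$
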